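\documentclass[a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb F_2}
\newcommand{\RTD}{\mathcal R_{\rm TD}}
\newcommand{\Rbox}{\mathcal R_{\rm box}}
\newcommand{\Rdeg}{\mathcal R_{\rm deg}}

\begin{document}
\title{Entanglement Can Make Optimal Time Division Maximally Suboptimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a full-support assumption, Beigi characterized the two-receiver broadcast channels whose capacity region is achieved by time division. We show that his criterion fails by the largest possible margin when the sender shares entanglement with the receivers. For every $K$ and $\epsilon>0$ we construct a classical $K$-receiver channel, with very large finite alphabets, that satisfies both the assumption and the criterion. Its capacity region is exactly the time division region, yet with entanglement all receivers simultaneously get a $1-\epsilon$ fraction of their individual capacities. The channel can be chosen to have equal capacities and more capable ordered receivers, or to be physically degraded. We also show that $\epsilon=0$ is impossible, and that for binary inputs the criterion remains sufficient in the presence of entanglement.
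\end{abstract}

\section{Introduction}

In a discrete memoryless broadcast channel $p(y_1,\dots,y_K|x)$ one sender wishes to deliver an independent message to each of $K$ receivers. The capacity region is the closure of the set of rate tuples $(R_1,\dots,R_K)$ at which this can be done with vanishing error probability. We write $C_i=\max_{p_X}I(X;Y_i)$ and assume $C_1\geq\dots\geq C_K>0$. By serving the receivers in turn, the sender achieves the \emph{time division} region
$$\RTD:=\Big\{R\geq 0:\ \sum_i R_i/C_i\leq 1\Big\}.$$

Beigi~\cite{Beigi} determined when nothing better is possible. Suppose that $K=2$ and that each marginal channel has a capacity achieving distribution of full support. His theorem says that $\RTD$ is the capacity region exactly when, after possibly renumbering receivers of equal capacity,
\begin{align}\label{eq:crit}
\frac{I(X;Y_1)}{C_1}\leq \dots\leq\frac{I(X;Y_K)}{C_K},\qquad\forall p_X.
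\end{align}
(The first case of the statement in~\cite{Beigi} is printed as $C_1<C_2$; the proof shows that $C_1>C_2$ is meant.) Condition~\eqref{eq:crit} is sufficient for every $K$, as we check in Section~\ref{sec:conv}. When the capacities are equal, it says that each receiver is \emph{more capable} than the preceding one.

We ask how much of this theorem remains if the sender shares entanglement with the receivers, the channel itself still being classical. Entanglement does not change the capacity of a classical point-to-point channel~\cite{BSST}, so the numbers $C_i$ and the region $\RTD$ stay the same. The assisted capacity region is always contained in the first of the two sets
$$\Rbox:=\big\{R\geq0:\ R_i\leq C_i\ \ \forall i\big\},\qquad
\Rdeg:=\big\{R\geq0:\ R_i+\dots+R_K\leq C_i\ \ \forall i\big\},$$
and for a degraded channel it is contained in the second. Our main result is that~\eqref{eq:crit} does not allow either of these trivial bounds to be improved.

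\begin{theorem}\label{thm:informal} (Informal) For any prescribed capacities there are classical broadcast channels that satisfy the full-support assumption and~\eqref{eq:crit}, and so have capacity region $\RTD$, but whose entanglement-assisted regions come arbitrarily close to $\Rbox$. The same holds for physically degraded channels, with $\Rdeg$ in place of $\Rbox$.
\end{theorem}

Thus entanglement can raise $\sum_iR_i/C_i$ from exactly $1$ to almost $K$. This happens for more capable channels with equal capacities, and for degraded channels with rapidly decreasing capacities. Already for $K=2$, the converses of Gallager for degraded channels~\cite{Gallager} and of El Gamal for more capable channels~\cite{ElGamal}, as well as the $UV$ outer bound~\cite{UV} on which~\cite{Beigi} relies, are exceeded by a factor approaching two. Our alphabets are very large: their sizes are towers of exponentials of height $O(K)$.

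Entanglement is known to enlarge the capacity of some classical interference channels~\cite{QS}, multiple access channels~\cite{LALS} and channels with state~\cite{YJstate}. It does not help a broadcast channel when only the receivers share it~\cite{PDB}. For the stronger resource of non-signaling correlations, Yao and Jafar obtained a $K$-fold gain in degrees of freedom~\cite{YJdof} and later found the assisted capacity region of the broadcast channel~\cite{YJns}. We know of no earlier example in which entanglement helps a classical degraded or more capable broadcast channel.

The difficulty with such ordered channels is that their converse proofs do extend to entangled codes, provided that the ordering survives conditioning on a quantum system. Orders with this property are studied in~\cite{HRF,Hirche}. The closest earlier result is that of Beigi and Gohari~\cite{BG}, who showed that quantum conditioning of classical variables is strictly richer than classical conditioning. For Theorem~\ref{thm:informal} we need an unbounded ratio between the two, in an inequality that holds classically with no error term and is tight at the uniform distribution.

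We obtain the unbounded ratio in Section~\ref{sec:tables} from the magic square game~\cite{Mermin,Peres} and Raz's parallel repetition theorem~\cite{Raz}. The idea of feeding the sender's measurement outcomes into a classical channel appears in~\cite{CLMW,LALS}. Tables indexed by all functions on a set, and the conversion of short lists into strategies for a game, are borrowed from the theory of probabilistically checkable proofs~\cite{BGS}. In Section~\ref{sec:main} we make the inequality exact and prove the theorem. Section~\ref{sec:limits} describes two limits that no example can pass.

\section{Converse bounds with and without entanglement}\label{sec:conv}

Calligraphic letters denote sets, $\log$ is the binary logarithm, and $h$ is the binary entropy function. Quantum systems are finite dimensional. In an \emph{entanglement-assisted code} the parties start with a state on $AB_1\cdots B_K$ that is independent of the uniform messages $M_1,\dots,M_K$. The sender obtains $X^n$ by a measurement of $A$ that depends on the messages. Receiver $i$ decodes by a measurement of $B_i$ that depends on $Y_i^n$.

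By a \emph{side system} we mean a classical or quantum system $F$ that may be correlated with the input, the channel noise being independent of both. For such a system
\begin{align}\label{eq:side}
I(X;Y|F)=H(Y|F)-H(Y|X)=I(X;Y)-I(F;Y).
\end{align}
In particular, processing $F$ cannot decrease $I(X;Y|F)$.

Take an assisted code, put $B=B_1\cdots B_K$, and consider the state just before decoding. The messages are independent of $B$, since the sender acts only on $A$. Fano's inequality and the Holevo bound therefore give
\begin{align}\label{eq:fano}
nR_i-o(n)\leq I(M_i;Y_i^n|B,M_{\mathcal S})\qquad\text{whenever } i\notin\mathcal S.
\end{align}
The right-hand side is at most $I(X^n;Y_i^n)\leq nC_i$, so $R\in\Rbox$. For a degraded channel,
$$\sum_{j\geq i}I(M_j;Y_j^n|B,M_{>j})\leq \sum_{j\geq i}I(M_j;Y_i^n|B,M_{>j})= I(M_{\geq i};Y_i^n|B)\leq nC_i,$$
so $R\in\Rdeg$.

Now suppose that for $2\leq i\leq K$ and every side system $F$,
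\begin{align}\label{eq:cond}
\frac{I(X;Y_{i-1}|F)}{C_{i-1}}\leq\frac{I(X;Y_i|F)}{C_i}.
\end{align}
This inequality extends to $n$ letters by the usual argument for the more capable order. Write $Y=Y_{i-1}$, $Z=Y_i$ and $c=C_i/C_{i-1}\leq1$, and let $\widetilde Y$ be $Y$ erased with probability $1-c$. Then~\eqref{eq:cond} reads $I(X;\widetilde Y|F)\leq I(X;Z|F)$. Using it with the side system $(F,Z^{l-1},\widetilde Y_{l+1}^n)$, we may replace $\widetilde Y_l$ by $Z_l$ for $l=1,\dots,n$ in turn. Hence
$$I(X^n;Z^n|F)\geq I(X^n;\widetilde Y^n|F)=c\sum_l I(X_l;Y_l|F,\widetilde Y^{l-1})\geq c\sum_l I(X_l;Y_l|F,Y^{l-1})=c\,I(X^n;Y^n|F).$$

Let $a_i=I(X^n;Y_i^n|B,M_{>i})$ and $b_i=I(X^n;Y_i^n|B,M_{\geq i})$. By~\eqref{eq:fano} we have $nR_i-o(n)\leq a_i-b_i$, and we have just shown that $a_{i-1}/C_{i-1}\leq b_i/C_i$. The sum telescopes:
$$n\sum_i\frac{R_i}{C_i}-o(n)\leq\sum_i\frac{a_i-b_i}{C_i}\leq\frac{a_K}{C_K}\leq n.$$
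For an unassisted code $B$ is absent and all side systems above are classical. For those,~\eqref{eq:cond} follows from~\eqref{eq:crit} by averaging. We have proved the following.

\begin{proposition}\label{prop:conv}
The assisted region is contained in $\Rbox$, and in $\Rdeg$ if the channel is degraded. If~\eqref{eq:crit} holds, the unassisted capacity region is $\RTD$. If~\eqref{eq:cond} holds for all quantum side systems, the assisted region is also $\RTD$.
\end{proposition}

\section{Tables of magic squares}\label{sec:tables}

A \emph{line} of a $3\times3$ array is a row or a column. An \emph{answer} to a line is an assignment of bits to its three cells, with odd parity for the last column and even parity for the other five lines. In the magic square game Alice receives a uniformly random line and Bob receives a uniformly random cell of that line. Alice returns an answer, Bob returns a bit, and they win if they agree on Bob's cell. We use two known facts.
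\begin{itemize}
\item Players who share two EPR pairs can win with certainty~\cite{Mermin,Peres}; see~\cite{CHTW} for this form of the game.
\item Classical players cannot, since no assignment to the nine cells has all six parities right. By Raz's theorem~\cite{Raz} there is therefore a constant $\omega<1$ such that classical players, even with shared randomness, win all of $n$ independent copies played in parallel with probability at most $\omega^n$.
\end{itemize}

Fix $\delta\in(0,1/8)$ and an integer $t$ with $\omega^{\delta t}\leq1/4$. By a \emph{round} we mean $t$ parallel copies of the game, and a round is won if all its copies are won. Let $\mathcal P$ be the set of $t$-tuples of lines and $\mathcal Q$ the set of $t$-tuples of cells. We write $q\sim P$ if each cell of $q$ lies on the corresponding line of $P$. In that case an answer $a$ to $P$ has a restriction $a|_q\in\F^t$. The questions in a round form a uniformly random pair $q\sim P$, and the marginal of $q$ is uniform.

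Let $\mathcal V$ be any finite set. For functions $\phi:\mathcal V\to\mathcal P$ and $\psi:\mathcal V\to\mathcal Q$, write $\psi\sim\phi$ if $\psi(v)\sim\phi(v)$ for all $v$. A \emph{table over} $v\in\mathcal V$ is a family $a=(a_\phi)$, indexed by all functions $\phi$, in which $a_\phi$ is an answer to $\phi(v)$. The \emph{view} of this table from $\psi$ is
$$r_\psi(v,a):=\big(a_\phi|_{\psi(v)}\big)_{\phi:\,\psi\sim\phi}.$$
Note that the index set of the view depends on $\psi$ but not on $v$.

With entanglement, a constant amount of information about $v$ suffices to predict the view.

\begin{proposition}\label{prop:quantum}
Suppose that a sender and a receiver share enough EPR pairs. Given $v$, the sender can produce a table $a$ over $v$ such that, for every $\psi$, the receiver can find $r_\psi(v,a)$ with certainty from $\psi$ and $\psi(v)$.
\end{proposition}

\begin{proof}
Reserve a block of $2t$ EPR pairs for each $\phi$. On this block the sender plays Alice's perfect strategy with question $\phi(v)$, and calls the result $a_\phi$. On every block with $\psi\sim\phi$ the receiver plays Bob's strategy with question $\psi(v)$. Since $\psi(v)\sim\phi(v)$, the receiver obtains $a_\phi|_{\psi(v)}$.
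\end{proof}

Classical lists of candidates for the view, on the other hand, work for only a few values of $v$. The bound does not depend on $|\mathcal V|$.

\begin{proposition}\label{prop:lists}
For every $\psi$ let $\mathcal L_\psi$ be a set of at most $L$ views from $\psi$. Call $v$ \emph{covered} if some table $a$ over $v$ satisfies $\Pr_\psi[r_\psi(v,a)\in\mathcal L_\psi]\geq2\delta$, where $\psi$ is uniform. Then at most $tL+\log(1/\delta)$ elements of $\mathcal V$ are covered.
\end{proposition}

\begin{proof}
Suppose that $d\geq1$ elements are covered, and fix a suitable table $a^v$ for each of them. Consider $|\mathcal V|$ independent rounds played in parallel and indexed by $\mathcal V$. The questions form a uniformly random pair $\psi\sim\phi$, of which Alice sees $\phi$ and Bob sees $\psi$.

They use the following classical strategy. In a covered round $v$, Alice answers $a^v_\phi$. Bob draws an independent uniform string $\gamma(r)\in\F^t$ for every $r\in\mathcal L_\psi$. In a covered round $v$ he computes $r=r_\psi(v,a^v)$, and answers $\gamma(r)$ if $r\in\mathcal L_\psi$. All other answers are arbitrary.

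The fraction of covered $v$ with $r_\psi(v,a^v)\in\mathcal L_\psi$ has mean at least $2\delta$, so it is at least $\delta$ with probability at least $\delta$. Given the questions, with probability at least $2^{-tL}$ every $\gamma(r)$ equals the entry of $r$ at index $\phi$. When both events occur, the players win at least $\delta d$ covered rounds.

Now fix a set of at least $\delta d$ rounds. The questions of the other rounds can be regarded as shared randomness, so all rounds in this set are won with probability at most $\omega^{t\delta d}\leq4^{-d}$. A union bound over the subsets of the covered rounds gives $\delta2^{-tL}\leq2^{d}4^{-d}$, which is the claim.
\end{proof}

\section{Proof of the main result}\label{sec:main}

We now state Theorem~\ref{thm:informal} precisely.

\begin{theorem}\label{thm:main}
Let $K\geq2$, $C_1\geq\dots\geq C_K>0$ and $0<\epsilon<1$. For each of (a) and (b) below there is a classical broadcast channel with finite alphabets such that receiver $i$ has capacity $C_i$, the uniform input achieves all $K$ capacities, \eqref{eq:crit} holds, the unassisted capacity region is $\RTD$, and:
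\begin{itemize}
\item[(a)] the assisted region contains $(1-\epsilon)\Rbox$;
\item[(b)] each $Y_{i+1}$ is a function of $Y_i$, and the assisted region contains $(1-\epsilon)\Rdeg$.
\end{itemize}
In both cases it suffices that the sender shares EPR pairs with each receiver separately.
\end{theorem}

Most of the work is to verify~\eqref{eq:crit} for every input distribution. The following lemma, which we use twice, reduces such a task to two extreme cases.

\begin{lemma}\label{lem:peel}
Let $Z,Z'_1,Z'_2$ be outputs of channels with input $X$, let $V$ be a function of $X$, and let $0<\eta<1$. Suppose that for each value $v_0$ there is a test on $Z$ that always accepts on inputs with $V=v_0$, and rejects with probability at least $1/2$ on every other input. Let $\beta_1,\beta_2\geq0$ satisfy $\beta_1+\beta_2\leq1/(4+2\log(1/\eta))$. If
\begin{align}\label{eq:peel}
I(X;Z)\geq\beta_1I(X;Z'_1)+\beta_2I(X;Z'_2)
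\end{align}
holds whenever $V$ is constant and whenever $\max_v\Pr[V=v]\leq\eta$, then it holds for all $p_X$.
\end{lemma}

\begin{proof}
We use induction on the size of the support of $V$. Outside the two given cases, some $v_0$ has probability $\theta\in(\eta,1)$. Let $E$ be the indicator of $V=v_0$, and let $\tau=1-\theta$. We have
$$I(X;Z)=I(E;Z)+I(X;Z|E),\qquad I(X;Z'_j)\leq h(\theta)+I(X;Z'_j|E).$$
By induction,~\eqref{eq:peel} holds conditioned on $E$. So it is enough to show that $I(E;Z)\geq(\beta_1+\beta_2)h(\theta)$.

Apply the test, and turn some rejections into acceptances at random so that the rejection probability given $E=0$ is exactly $1/2$. By data processing,
$$I(E;Z)\geq h(\tau/2)-\tau\geq\frac\tau2\log\frac1\tau.$$
The last step uses $-(1-x)\log(1-x)\geq x$ on $[0,1/2]$, which holds by concavity. Moreover, $\theta\ln(1/\theta)\leq\tau$ implies $\ln(1/\theta)\leq\tau(1+\ln(1/\theta))$. Together with $\theta\leq\ln(1/\tau)$ this gives
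$$h(\theta)\leq\Big(2+\ln\frac1\theta\Big)\tau\log\frac1\tau\leq\Big(2+\log\frac1\eta\Big)\tau\log\frac1\tau.$$
The two displays prove the claim.
\end{proof}

\noindent\textbf{Parameters.} Put $\alpha=\epsilon/K$ and $\delta=\alpha/8$, and choose $t$ as in Section~\ref{sec:tables}. Choose an integer $\ell_K\geq C_1$ so large that every $\ell\geq\ell_K$ satisfies
\begin{align}\label{eq:par}
4t+3\leq\delta\ell,\qquad 4^{-\ell}\big(t2^\ell+\log(1/\delta)\big)\leq\delta,\qquad 2^{6-\ell}\leq\alpha/2.
\end{align}
Define $\ell_{i-1}=4\ell_i(\ell_i+1)$ for $i=K,\dots,2$, and let $k_i=\ell_i-4t-2$ and $\eta_i=4^{-\ell_i}$. With $\eta=\eta_i$, the condition on the weights in Lemma~\ref{lem:peel} becomes $\beta_1+\beta_2\leq\ell_i/\ell_{i-1}$.

\vspace{.12in}
\noindent\textbf{Approximately ordered channels.} Let $\mathcal U_0$ be a one-point set. For $i=1,\dots,K$ apply Section~\ref{sec:tables} with $\mathcal V=\mathcal U_{i-1}$, and let
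$$\mathcal U_i=\big\{(v,a,\mu):\ v\in\mathcal U_{i-1},\ a\text{ a table over }v,\ \mu\in\F^{k_i}\big\}.$$
An element of $\mathcal U:=\mathcal U_K$ is thus a sequence $u=(a_1,\mu_1,\dots,a_K,\mu_K)$ in which $a_i$ is a table over the prefix $v_i=(a_1,\mu_1,\dots,a_{i-1},\mu_{i-1})$.

The $i$-th \emph{seed} $\sigma=(b,\psi,f)$ consists of three independent uniformly random functions: $b:\mathcal U\to\F$, $\psi:\mathcal U_{i-1}\to\mathcal Q$, and a function $f$ from views to $\F^{k_i}$. Identify $\mathcal Q$ with a subset of $\F^{4t}$ and define
$$g_{i,\sigma}(u)=\Big(0,\ \ b(u),\ \ \psi(v_i),\ \ f\big(r_\psi(v_i,a_i)\big)+\mu_i\Big)\in\F^{\ell_i}.$$
Let $G_i=(\sigma,g_{i,\sigma}(U))$, with $\sigma$ drawn independently of the input $U$. Then $I(U;G_i)=\mathbb E_\sigma H(g_{i,\sigma}(U))\leq\ell_i$. We claim that for $2\leq i\leq K$,
\begin{align}\label{eq:approx}
\frac{I(U;G_i)}{\ell_i}\geq(1-4\delta)\frac{I(U;G_{i-1})}{\ell_{i-1}},\qquad\forall p_U.
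\end{align}

Apply Lemma~\ref{lem:peel} with $V=V_i$, $\eta=\eta_i$ and $\beta_2=0$. The test for $v_0$ compares the third field of $g_{i,\sigma}$ with $\psi(v_0)$. If $V_i$ is constant, only the second field of $g_{i-1,\sigma}(U)$ depends on $U$. Hence $I(U;G_{i-1})=\mathbb E_bH(b(U))\leq I(U;G_i)$, and~\eqref{eq:approx} follows.

Suppose instead that no value of $V_i$ has probability above $\eta_i$. Let $\mathcal L_\psi$ be the set of values that $r_\psi(V_i,A_i)$ takes with probability greater than $2^{-k_i}$. Then $|\mathcal L_\psi|\leq2^{\ell_i}$. By Proposition~\ref{prop:lists} and~\eqref{eq:par}, $V_i$ is covered with probability at most $\delta$. Therefore
\begin{align}\label{eq:light}
\Pr_{U,\psi}\big[r_\psi(V_i,A_i)\notin\mathcal L_\psi\big]\geq1-3\delta.
\end{align}
Fix $\psi$, and fix $u$ in the support of $U$ whose view is not in $\mathcal L_\psi$. Let $\pi_f(u)$ be the probability that $U$ produces the same fourth field as $u$. An input with a different view does so with probability $2^{-k_i}$ over $f$, and the inputs with the same view have total probability at most $2^{-k_i}$. Thus $\mathbb E_f\pi_f(u)\leq2^{1-k_i}$, and Jensen's inequality gives $\mathbb E_f[-\log\pi_f(u)]\geq k_i-1$. The entropy of the fourth field is the mean of the non-negative quantity $-\log\pi_f(U)$. So by~\eqref{eq:light} and~\eqref{eq:par},
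$$I(U;G_i)\geq(1-3\delta)(k_i-1)\geq(1-4\delta)\ell_i.$$
Since $I(U;G_{i-1})\leq\ell_{i-1}$, this settles the second case and proves~\eqref{eq:approx}.

\vspace{.12in}
\noindent\textbf{Exactly ordered channels.} We next append a long key to the input. It will make the uniform input optimal and absorb the factor $1-4\delta$. Let $\mathcal X=\mathcal U\times\F^m$, $X=(U,W)$ and $N=|\mathcal X|$. Here $m$ is so large that
\begin{align}\label{eq:m}
m\geq11,\qquad m\geq2\ell_1 2^{|\mathcal U|},\qquad 2^{\ell_1+4}\,m\,2^{-m/2}\leq\alpha/2.
\end{align}
In particular $\ell_1\leq m\leq\log N\leq2m$. Define
$$Z_i=\big(\sigma,\ T,\ g_{i,\sigma}(U)+TW\big),$$
where $T:\F^m\to\F^{\ell_i}$ is a uniformly random surjective linear map, independent of $(X,\sigma)$. Put
$$s_0=\frac{H(X)}{\log N},\qquad s_i=\frac{I(X;Z_i)}{\ell_i}\quad(1\leq i\leq K).$$
These functions of $p_X$ lie in $[0,1]$, and all of them equal $1$ at the uniform distribution. We claim that for $2\leq i\leq K$,
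\begin{align}\label{eq:exact}
s_i\geq(1-\alpha)s_{i-1}+\alpha s_0,\qquad\forall p_X.
\end{align}

Multiply by $\ell_i$ and apply Lemma~\ref{lem:peel}, now with $V=W$, $\eta=\eta_i$, $Z'_1=Z_{i-1}$ and $Z'_2=X$. The weights are admissible because $\log N\geq\ell_{i-1}$. The first bit of $g_{i,\sigma}(U)+TW$ is the value at $W$ of a known, uniformly random non-zero linear form. Comparing it with the value of this form at $w_0$ gives the required test.

If $W$ is constant, then $I(X;Z_j)=I(U;G_j)$ for all $j$. Since $4\delta=\alpha/2$, inequality~\eqref{eq:approx} gives
$$s_i-(1-\alpha)s_{i-1}\geq\Big(1-\frac{1-\alpha}{1-\alpha/2}\Big)s_i\geq\frac\alpha2s_i.$$
The $2^{|\mathcal U|}$ bits $b(U)$ together determine $U$, so $I(U;G_i)\geq\mathbb E_bH(b(U))\geq2^{-|\mathcal U|}H(U)$. By~\eqref{eq:m} this yields $s_i\geq2s_0$, and~\eqref{eq:exact} follows.

Now suppose that $p(w)\leq\eta_i$ for all $w$. Let $D$ be the KL divergence of $p_X$ from the uniform distribution. Let $D'$ be the divergence of $g_{i,\sigma}(U)+TW$ from the uniform distribution, averaged over $(\sigma,T)$. We measure both in nats. Bounding the KL divergence by the $\chi^2$ divergence, we get
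$$D'\leq\sum_{\xi\in\F^{\ell_i}\setminus\{0\}}\mathbb E_{\sigma,T}\Big(\sum_{u,w}p(u,w)(-1)^{\xi\cdot g_{i,\sigma}(u)+\xi\cdot Tw}\Big)^2.$$
For each $\xi\neq0$ the linear form $w\mapsto\xi\cdot Tw$ is uniform among the non-zero forms. We may therefore replace $p(u,w)$ by $p(u,w)-1/N$ and apply Parseval's identity in $w$. Since $2^m/(2^m-1)\leq2$, this gives
\begin{align}\label{eq:parseval}
D'\leq2^{\ell_i+1}\sum_w\Delta_w^2,\qquad\text{where }\ \Delta_w=\sum_u\big|p(u,w)-1/N\big|.
\end{align}
Write $D=\sum_wD_w$ with $D_w=\sum_u\big[p(u,w)\ln(Np(u,w))-p(u,w)+1/N\big]$. The inequality $x\ln(x/y)-x+y\geq(x-y)^2/(2x+2y)$ and Cauchy--Schwarz show that
$$\Delta_w^2\leq2\big(p(w)+2^{-m}\big)D_w.$$
If $p(w)\leq2^{-m/2}$, this is at most $4\cdot2^{-m/2}D_w$. If $p(w)>2^{-m/2}$, the log-sum inequality and $m\geq11$ give $D_w\geq p(w)\big(\ln(2^mp(w))-1\big)\geq p(w)m/4$. In that case $\Delta_w^2\leq4p(w)^2\leq16\eta_iD_w/m$. Substituting in~\eqref{eq:parseval},
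$$D'\leq2^{\ell_i+1}\big(4\cdot2^{-m/2}+16\eta_i/m\big)D.$$
Now $D'=(1-s_i)\ell_i\ln2$ and $D\leq(1-s_0)\,2m\ln2$. Hence, by~\eqref{eq:par} and~\eqref{eq:m},
$$1-s_i\leq\big(2^{\ell_i+4}m2^{-m/2}+2^{6-\ell_i}\big)(1-s_0)\leq\alpha(1-s_0).$$
As $s_{i-1}\leq1$, this implies~\eqref{eq:exact} in the second case. So~\eqref{eq:exact} holds for all $p_X$.

Finally let $\lambda_i=(1-\alpha)^{K-i}$ and $J_i=\lambda_is_i+(1-\lambda_i)s_0$. Since
$J_{i-1}=\lambda_i\big[(1-\alpha)s_{i-1}+\alpha s_0\big]+(1-\lambda_i)s_0$, we conclude from~\eqref{eq:exact} that
\begin{align}\label{eq:J}
J_1\leq\dots\leq J_K\leq1,\qquad\forall p_X,
\end{align}
with equality throughout at the uniform distribution.

\vspace{.12in}
\noindent\textbf{The broadcast channels.} For (a), receiver $i$ gets $Z_i$ with probability $C_i\lambda_i/\ell_i$, gets $X$ with probability $C_i(1-\lambda_i)/\log N$, and otherwise gets an erasure. The choice is independent of the input and is revealed to the receiver. The two probabilities add up to at most $C_1/\ell_K\leq1$. Then $I(X;Y_i)=C_iJ_i$.

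For (b), let $c_j=C_j-C_{j+1}$, with $C_{K+1}=0$. Independently of the input, the channel selects at most one packet. For each $j$ it selects $(j,Z_j)$ with probability $c_j\lambda_j/\ell_j$, and $(j,X)$ with probability $c_j(1-\lambda_j)/\log N$; the two kinds of packet are distinguishable. These probabilities again add up to at most $1$. A packet with index $j$ is delivered to receivers $1,\dots,j$, and a receiver without a packet gets an erasure. Then $Y_{i+1}$ is a function of $Y_i$, and $I(X;Y_i)=\sum_{j\geq i}c_jJ_j$. Thus $I(X;Y_i)/C_i$ is a weighted mean of $J_i,\dots,J_K$, and passing from $i$ to $i+1$ removes its smallest term.

In both cases~\eqref{eq:J} shows that receiver $i$ has capacity $C_i$, that the uniform input achieves it, and that~\eqref{eq:crit} holds. By Proposition~\ref{prop:conv} the unassisted capacity region is $\RTD$.

\vspace{.12in}
\noindent\textbf{The entangled code.} Consider one channel use, and let $\mu_1,\dots,\mu_K$ be arbitrary. For $i=1,\dots,K$ in order, the sender already knows $v_i$, and produces a table $a_i$ over $v_i$ by Proposition~\ref{prop:quantum}, using EPR pairs shared with receiver $i$. She then transmits $x=(u,0)$.

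If receiver $i$ gets $Z_i$, he knows $\sigma$ and $g_{i,\sigma}(u)$, because the key is zero. He reads $\psi(v_i)$ from the third field, measures his qubits to find $r_\psi(v_i,a_i)$, and recovers $\mu_i$ from the fourth field without error. In every other event he declares an erasure.

With fresh EPR pairs in each use, channel (a) thus provides $K$ memoryless erasure channels whose inputs can be chosen separately. The $i$-th has capacity
$$\frac{C_i\lambda_i}{\ell_i}\,k_i\geq(1-\alpha)^{K-1}(1-\delta)C_i\geq(1-\epsilon)C_i.$$
Point-to-point codes for these erasure channels prove (a).

In channel (b) the same procedure turns $\mu_j$ into the input of an erasure channel of capacity at least $(1-\epsilon)c_j$. It can be directed to any receiver $i\leq j$, by producing $a_j$ from EPR pairs shared with that receiver. By time sharing, its rate can be divided arbitrarily among receivers $1,\dots,j$. Given $R\in(1-\epsilon)\Rdeg$, allocate rate to receivers $K,K-1,\dots,1$ in this order. When receiver $i$ is reached, the unused rate in channels $i,\dots,K$ is at least $(1-\epsilon)C_i-\sum_{j>i}R_j\geq R_i$. This proves (b) and completes the proof of Theorem~\ref{thm:main}. \qed

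\section{Limits of the example}\label{sec:limits}

By Proposition~\ref{prop:conv}, the regions $\Rbox$ and $\Rdeg$ in Theorem~\ref{thm:main} cannot be replaced by larger ones. We now show that the theorem is false for $\epsilon=0$, and that it cannot be proved with binary inputs.

\begin{proposition}
Suppose that~\eqref{eq:crit} holds. If $R$ lies in the assisted region and $R_j=C_j$, then $R_i=0$ for all $i<j$.
\end{proposition}

\begin{proof}
Write $Y=Y_i$ and $Z=Y_j$. Call two inputs equivalent if they induce the same distribution of $Z$, and let $\bar X$ be the class of $X$. Applying~\eqref{eq:crit} to a distribution on two equivalent inputs shows that they also induce the same distribution of $Y$.

Let $Z^{(r)}$ consist of $r$ independent outputs for one input. The empirical distribution of $Z^{(r)}$ identifies $\bar X$ with vanishing maximal error probability. Hence $H(\bar X|Z^{(r)})\leq\epsilon_r$, where $\epsilon_r\to0$ depends only on the channel. For any side system $F$, the chain rule and~\eqref{eq:side} give
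\begin{align}\label{eq:copies}
H(\bar X|F)\leq I(X;Z^{(r)}|F)+\epsilon_r\leq rI(X;Z|F)+\epsilon_r.
\end{align}

Now take an assisted code and let $F=(B,M_j)$. By~\eqref{eq:fano} we have $nR_j-o(n)\leq I(F;Z^n)$, so~\eqref{eq:side} gives $I(X^n;Z^n|F)\leq n(C_j-R_j)+o(n)$. Using~\eqref{eq:fano} again, and then~\eqref{eq:copies},
\begin{align*}
nR_i-o(n)&\leq I(\bar X^n;Y^n|F)\leq\sum_lH(\bar X_l|F,\bar X^{l-1})\\
&\leq r\sum_lI(X_l;Z_l|F,\bar X^{l-1})+n\epsilon_r\leq rI(X^n;Z^n|F)+n\epsilon_r.
\end{align*}
The last step holds because $Z^{l-1}$ can be generated from $\bar X^{l-1}$. Thus $R_i\leq r(C_j-R_j)+\epsilon_r$ throughout the assisted region. Set $R_j=C_j$ and let $r\to\infty$.
\end{proof}

\begin{proposition}
If $|\mathcal X|=2$ and~\eqref{eq:crit} holds, then the assisted region is $\RTD$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:conv} it is enough to prove~\eqref{eq:cond} for a quantum system $F$ with conditional states $\rho_0,\rho_1$. Every real normed space of dimension at most two embeds isometrically in $L_1$~\cite{Bolker}. So there are integrable functions $f_0,f_1$ with
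$$\|x\rho_0+y\rho_1\|_1=\int|xf_0+yf_1|,\qquad\forall x,y\in\mathbb R.$$
Since $\|\rho_0+\rho_1\|_1=\|\rho_0\|_1+\|\rho_1\|_1$, we have $f_0f_1\geq0$ almost everywhere. We may therefore replace $f_0,f_1$ by their absolute values, which are probability densities. Let $F'$ be the classical side system with these conditional densities.

Frenkel's formula~\cite{Frenkel}, in the form given in~\cite{HT}, states that in nats
$$D(\rho\|\rho')=\int_1^\infty\Big(\frac{{\rm tr}(\rho-\gamma\rho')_+}{\gamma}+\frac{{\rm tr}(\rho'-\gamma\rho)_+}{\gamma^2}\Big)d\gamma.$$
The same identity holds for probability densities. As ${\rm tr}\,A_+=(\|A\|_1+{\rm tr}\,A)/2$, the divergence between two mixtures of $\rho_0,\rho_1$ equals the divergence between the corresponding mixtures of $f_0,f_1$. The quantity $I(F;Y_i)$ is an average of such divergences, so $I(F;Y_i)=I(F';Y_i)$ for all $i$. By~\eqref{eq:side}, inequality~\eqref{eq:cond} for $F$ is then the same as for $F'$, and the latter follows from~\eqref{eq:crit} by averaging.
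\end{proof}

We do not know the smallest input alphabet on which entanglement can beat time division under~\eqref{eq:crit}.

\end{document}
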